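\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}

\title{Weak Tail Domination for Series with Heavy-Tailed Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}

\def\Ex{{\mathbf E}}
\def\Pr{{\mathbf P}}
\def\ve{\varepsilon}
\def\conv{\mathrm{conv}}
\def\tr{\mathrm{tr}\,}
\def\er{{\mathbb R}}

\begin{document}

\maketitle

\begin{abstract}
We compare two Banach space valued series whose i.i.d.\ symmetric multipliers
have the same eventually log-convex tail $e^{-N(u)}$. The local tail index
$\kappa(u)=uN'(u)$ is assumed to satisfy $\liminf\kappa>2$, and all
dominations are understood up to constants.
If $\kappa(u)\geq c\sqrt u$ for large $u$, then weak tail domination implies
strong tail domination and domination in convex order. This answers
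Oleszkiewicz's question positively for Weibull multipliers of exponent
$1/2\leq r<1$. For finite sums in which the dominating coefficients are linearly
independent, the implication holds if and only if $\kappa(u)\geq c\log u$ for
large $u$, so the threshold is the lognormal tail. For arbitrary coefficients it
fails for the lognormal tail and for all tails $\exp(-\log^\beta u)$, $\beta>1$.
The case of arbitrary coefficients and Weibull exponent $r<1/2$ remains open.
\end{abstract}

{\bf Introduction.}
Oleszkiewicz asked whether a comparison between the one-dimensional marginals of
two Rademacher series forces a comparison of their norms. His question, recorded
by Lata{\l}a \cite{La}, makes sense for any law of the multipliers.

{\bf Problem.} {\em Let $\xi_1,\xi_2,\ldots$ be independent copies of a symmetric
random variable $\xi$, and let
\begin{equation}
\label{series}
X=\sum_i\xi_ix_i,\qquad Y=\sum_j\xi_jy_j
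\end{equation}
converge a.s.\ in a real Banach space $F$. Suppose that the tail of $x^*(Y)$ is
dominated by that of $x^*(X)$ for every $x^*\in F^*$. For which $\xi$ does it
follow that $\Ex\|Y\|\leq C\Ex\|X\|$, with $C$ independent of the space and of
the coefficients?}

Lata{\l}a showed that it is enough for $X$ to be {\em regular}: the dual ball
should lie in the closed convex hull of a sequence of functionals with suitably
bounded moments. Using the Bernoulli theorem \cite{BL}, Bednorz and Martynek
\cite{BM1} treated Rademacher series for which the map
$x^*\mapsto(x^*(x_i))_i$ is onto. For finite sums this means that the $x_i$ are
linearly independent. Recently they settled the problem for all multipliers with
log-concave tails \cite{BM2}, by means of Zhao's comparison of Laplace transforms
and convex order \cite{Z}. For the Gaussian case of that comparison see
\cite{vH}.

These methods do not reach tails heavier than exponential. The Laplace transform
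is then infinite, and Hu and Wang \cite{HW} proved that the convex hull bound
behind regularity is false for every Weibull law of exponent $r<1$. We show that
the Problem nevertheless has a positive answer far into the heavy-tailed range.
For linearly independent $x_i$ and log-convex tails of index greater than two we
find exactly where it stops.

\begin{dfn}
For $A\geq 1$ we write $Y\prec^A_\omega X$ if
\[
\Pr(|x^*(Y)|\geq u)\leq A\,\Pr(A|x^*(X)|\geq u)
\mbox{ for all } x^*\in F^*,\ u>0.
\]
We say that $Y$ is {\em $C$-strongly dominated} by $X$ if
$\Ex f(Y)\leq\Ex f(CX)$ for all continuous convex $f\colon F\to\er$, and
\[
\Pr(\|Y\|\geq u)\leq C\,\Pr(C\|X\|\geq u)\mbox{ for all } u>0.
\]
\end{dfn}

The relation $\prec^1_\omega$ is the weak tail domination of \cite{La}. The
version with constants appears there in Remark 2.

\begin{dfn}
A symmetric random variable $\xi$ is {\em admissible} if
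$N(u)=-\log\Pr(|\xi|\geq u)$ is finite and concave on some half-line
$[u_0,\infty)$, and its {\em local tail index} $\kappa(u)=uN'(u)$ satisfies
$\liminf_{u\to\infty}\kappa(u)>2$. Here $N'$ is the right derivative.
\end{dfn}

\begin{thm}
\label{general}
Let $\xi$ be admissible and $\liminf_{u\to\infty}\kappa(u)/\sqrt u>0$.
If the series (\ref{series}) converge a.s.\ and $Y\prec^A_\omega X$, then $Y$ is
$C$-strongly dominated by $X$, where $C$ depends only on $A$ and the law of $\xi$.
\end{thm}

\begin{thm}
\label{independent}
Let $\xi$ be admissible. Consider finite sums (\ref{series}), in arbitrary Banach
spaces, with linearly independent $x_i$. The following are equivalent:\\
i) $\liminf_{u\to\infty}\kappa(u)/\log u>0$;\\
ii) for every $A$ there is $C$ such that $Y\prec^A_\omega X$ implies that $Y$ is
$C$-strongly dominated by $X$;\\
iii) for every $A$ there is $C$ such that $Y\prec^A_\omega X$ implies
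$\Ex\|Y\|\leq C\Ex\|X\|$.
\end{thm}

\begin{thm}
\label{negative}
Let $\xi$ be admissible and
$\liminf_{u\to\infty}\kappa(u)\exp(-\frac12\sqrt{\log u})=0$. Then there is $A$
such that $\Ex\|Y\|/\Ex\|X\|$ is unbounded over finite sums (\ref{series}) in the
spaces $l^d_\infty$ with $Y\prec^A_\omega X$. If $\xi$ has a bounded density, one
can take $A=1$.
\end{thm}

For Weibull variables, $N(u)=u^r$ with $0<r\leq1$, the answer is thus positive for
arbitrary coefficients when $r\geq1/2$, and for linearly independent $x_i$ for
every $r$. For $N(u)=\log^\beta u$ ($u$ large, $\beta>1$) it is positive for
linearly independent $x_i$ exactly when $\beta\geq2$, and always negative for
arbitrary coefficients. Symmetrized lognormal variables behave as in the case
$\beta=2$. So linear dependence among the coefficients, which turned out to be
harmless for Rademacher series, changes the answer here. We do not know what
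happens for arbitrary coefficients when $0<r<1/2$.

The positive results use no chaining. We cut each $y_j$ into layers that are
increasingly short in the Euclidean metric given by the covariance of $X$. An
auxiliary Gaussian vector then allows us to trade a large jump of $Y$ for larger
and rarer jumps of $X$. The counterexamples come from Hadamard matrices and from
local decoding of Reed--Muller codes.

\medskip

{\bf Scalar estimates.}
We will use the following comparison principle (\cite{KW}, Theorem 3.2.1).

\medskip

(KW) {\em Let $(\zeta_i)$ and $(\zeta_i')$ be two sequences of independent
symmetric variables with $\Pr(|\zeta_i|\geq u)\leq K\Pr(K|\zeta'_i|\geq u)$ for all
$i$ and $u>0$. Then $\sum\zeta_ix_i$ is $C(K)$-strongly dominated by
$\sum\zeta_i'x_i$, for any finite sequence $(x_i)$.}

\medskip

It extends to a.s.\ convergent series by passing to the limit. Hence, apart from
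the last sentence of Theorem \ref{negative}, we may rescale $\xi$ and change its
tail by a bounded factor. Adding a constant to $N$ on a half-line and
interpolating linearly near zero, we assume from now on that
\[
N \mbox{ is concave on } [0,\infty),\quad N(u)=N(1)u \mbox{ on } [0,1],\quad
\kappa\geq\alpha>2 \mbox{ on } [1,\infty).
\]
The letters $C,c$ denote positive constants which depend only on $\xi$, and on $A$
where it is present. They may change at each occurrence.

Put $T=e^{-N}$. The function $N(u)/u$ is nonincreasing, $\kappa\leq N$, and
\begin{equation}
\label{concave}
N(Mu)\leq N(u)+M\kappa(u)\mbox{ for } M\geq1.
\end{equation}
The function $u^\alpha T(u)$ is nonincreasing on $[1,\infty)$. Since $N(|\xi|)$ is
a standard exponential variable, we may fix $\gamma\in(0,1)$ with
$\Ex\xi^2e^{\gamma N(|\xi|)}<\infty$. If condition i) of Theorem \ref{independent}
holds, then $\kappa(u)\geq c\log u$ on $[1,\infty)$. Integrating, we get $K\geq1$
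such that
\begin{equation}
\label{lognormal}
T(Ku)\leq u^{-2}T(u)\mbox{ for } u\geq1.
\end{equation}

For $t\in l_2$ let $S_t=\sum_it_i\xi_i$ and $\Sigma_t(u)=\sum_iT(u/|t_i|)$.
The monotonicity of $u^2T(u)$ gives
\begin{equation}
\label{sigma}
\Sigma_t(u)\leq\|t\|_2^2\,a^{-2}T(u/a)\mbox{ whenever }\|t\|_\infty\leq a\leq u.
\end{equation}
By L\'evy's inequality,
\begin{equation}
\label{levy}
\Pr\Big(\Big\|\sum_i\xi_ix_i\Big\|\geq u\Big)\geq
\frac14\min\Big\{1,\sum_iT(u/\|x_i\|)\Big\}.
\end{equation}
The next lemma is an estimate of Fuk--Nagaev type (cf.\ \cite{N}).

\begin{lem}
\label{scalar}
a) For $0\neq t\in l_2$ and $u>0$,
\begin{align*}
\Pr(|S_t|\geq Cu)&\leq3\Sigma_t(u)+2e^{-u^2/\|t\|_2^2},\\
C\,\Pr(C|S_t|\geq u)&\geq\min\{1,\Sigma_t(u)\}+e^{-u^2/\|t\|_2^2}.
\end{align*}
b) Let $u\geq1$ and $\log d\leq2N(u)$. Suppose that we have at most $e^{N(u)}$
vectors $a_i$ in the unit ball of $l_\infty^d$, and that at most $u$ of them are
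nonzero at any given coordinate. Then $\Ex\|\sum_i\xi_ia_i\|\leq Cu$.
\end{lem}

\begin{proof}
Let $|t_i|\leq1$, and let $\eta_i$ be $t_i\xi_i$ truncated either on
$\{|t_i\xi_i|<u\}$ or on $\{|\xi_i|<u\}$. For $0\leq\lambda\leq\gamma N(u)/u$ we
have $\lambda|\eta_i|\leq\gamma N(|\eta_i|)\leq\gamma N(|\xi_i|)$. By symmetry,
\begin{equation}
\label{mgf}
\Ex\exp\Big(\lambda\sum_i\eta_i\Big)\leq
\prod_i\Big(1+\lambda^2t_i^2\,\Ex\xi^2e^{\gamma N(|\xi|)}\Big)
\leq e^{C\lambda^2\|t\|_2^2}.
\end{equation}

a) Assume $\|t\|_\infty=1$. Use the first truncation and
$\lambda=\min\{\gamma N(u)/u,u/\|t\|_2^2\}$. For large $C$, Chebyshev's inequality
gives $\Pr(|\sum\eta_i|\geq Cu)\leq2T(u)+2e^{-u^2/\|t\|_2^2}$. Moreover
$T(u)\leq\Sigma_t(u)$, and the truncation changes the sum with probability at most
$\Sigma_t(u)$. The lower bound follows from (\ref{levy}) and from (KW), because a
standard Gaussian variable $g$ satisfies
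$ce^{-u^2}\leq\Pr(|g|\geq u)\leq CT(u)$.

b) The terms with $|\xi_i|\geq u$ contribute at most
$e^{N(u)}\Ex|\xi|1_{\{|\xi|\geq u\}}\leq2u$. By (\ref{mgf}) with
$\lambda=\gamma N(u)/u\leq N(1)$, the others contribute at most
$\lambda^{-1}\log(2d)+C\lambda u\leq Cu$.
\end{proof}

Part a) shows that
\begin{equation}
\label{criterion}
\|s\|_2\leq\|t\|_2\ \mbox{ and }\ \Sigma_s(Ku)\leq\Sigma_t(u)
\mbox{ for all } u\geq\|t\|_2
\end{equation}
together imply $\Pr(|S_s|\geq u)\leq A\Pr(A|S_t|\geq u)$ for all $u>0$, with
$A=A(K,\xi)$. Under (\ref{lognormal}) this leads to a simple description of weak
domination.

\begin{prop}
\label{weak}
Assume condition i) of Theorem \ref{independent}. For $x^*\in F^*$ write
$t=(x^*(x_i))_i$ and $s=(x^*(y_j))_j$. If
\begin{equation}
\label{contraction}
\|s\|_2\leq\|t\|_2\ \mbox{ and }\ \|s\|_\infty\leq\|t\|_\infty
\mbox{ for all } x^*\in F^*,
\end{equation}
then $Y\prec_\omega^CX$. Conversely, if $Y\prec_\omega^AX$, then
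(\ref{contraction}) holds after dividing all $y_j$ by $C$.
\end{prop}

\begin{proof}
Let $a=\|t\|_\infty$. We may assume $a>0$. If (\ref{contraction}) holds and
$u\geq\|t\|_2$, then by (\ref{sigma}) and (\ref{lognormal}),
\[
\Sigma_s(Ku)\leq(u/a)^2T(Ku/a)\leq T(u/a)\leq\Sigma_t(u),
\]
which is (\ref{criterion}).

Conversely, $Y\prec^A_\omega X$ gives $\|s\|_2^2\leq A^3\|t\|_2^2$ by integration.
By (\ref{levy}), Lemma \ref{scalar} and (\ref{sigma}), for large $u$,
\[
T(CAu/\|s\|_\infty)\leq4A\,\Pr(|S_t|\geq Cu)\leq B\,T(u/a),
\]
where $B$ may depend on $t$ but not on $u$. Since $T(2u)/T(u)\to0$, this forces
$\|s\|_\infty\leq2CAa$.
\end{proof}

\medskip

{\bf Splitting the coefficients.}
Suppose that the sums are finite and that (\ref{contraction}) holds. Equip the span
of $x_1,\ldots,x_n$ with the Euclidean norm $|\cdot|$ for which
$\sum_ix_i\otimes x_i=\mathrm{Id}$. By the separation theorem, the $y_j$ lie in
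this span and
\begin{equation}
\label{H}
\sum_jy_j\otimes y_j\leq\mathrm{Id},\qquad
y_j=\sum_ip_{ji}x_i\mbox{ with }\sum_i|p_{ji}|\leq1.
\end{equation}
The difficulty is that the column sums $\sum_j|p_{ji}|$ may be arbitrarily large.

\begin{dfn}
A {\em layering with profile} $(\ell_k)_{k\geq0}$ is a representation
$y_j=\sum_{k\geq0}y_j^k$, $y_j^k=\sum_ip^k_{ji}x_i$, such that
\[
\sum_{k,i}|p_{ji}^k|\leq1,\qquad\sum_j|p^k_{ji}|\leq e^{C_0\ell_k},\qquad
|y_j^k|^2\leq C_04^{-k}\ell_k,
\]
where $C_0$ is a universal constant.
\end{dfn}

\begin{prop}
\label{layers}
Under (\ref{H}) there is a layering with profile $\ell_k=2^{k/2}$. If the $x_i$ are
linearly independent, there is one with profile $\ell_k=k+1$.
\end{prop}

The first assertion rests on the following lemma.

\begin{lem}
\label{split}
Assume (\ref{H}) with $\mathrm{Id}$ replaced by $B\,\mathrm{Id}$, where $B\geq1$.
For every integer $L\geq1$ there are $\chi_{ji}\in[0,1]$ such that, for all $j$ and
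$i$ respectively,
\[
\Big|\sum_i\chi_{ji}p_{ji}x_i\Big|\leq36L^{-3/2},\qquad
\sum_j(1-\chi_{ji})|p_{ji}|\leq\Lambda:=4^{L+1}L^3B.
\]
\end{lem}

\begin{proof}
Let ${\cal C}_j$ be the set of $\chi\in[0,1]^n$ with
$|\sum_i\chi_ip_{ji}x_i|\leq36L^{-3/2}$. It is compact and convex, and it contains
$0$. For $I\subset\{1,\ldots,n\}$ let $J(I)$ be the set of those $j$ for which no
$\chi\in{\cal C}_j$ is identically $1$ on $I$. We claim that
\begin{equation}
\label{hall}
|J(I)|\leq\Lambda|I|.
\end{equation}
This suffices. Indeed, for $\pi\in[0,\infty)^n$ put
$b_j=\min_{\chi\in{\cal C}_j}\sum_i\pi_i(1-\chi_i)|p_{ji}|$. If $b_j>v$, then
$j\in J(\{i\colon\pi_i>v\})$. Integrating (\ref{hall}) over $v>0$ gives
$\sum_jb_j\leq\Lambda\sum_i\pi_i$, and the lemma follows from the minimax theorem.

Clearly $J(\emptyset)=\emptyset$. Suppose that $m=|I|\geq1$ and that $J=J(I)$ has
more than $\Lambda m$ elements. Put
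\[
c_i=\frac1{|J|}\sum_{j\in J}|p_{ji}|,\qquad
I_k=I\cup\{i\colon c_i>4^{-k}/m\},\quad k\geq1.
\]
Since $\sum c_i\leq1$,
\begin{equation}
\label{sizes}
\sum_{k\geq1}4^{-k}|I_k|\leq\frac m3+\frac43\sum_imc_i\leq2m.
\end{equation}
Let $\Pi_k$ be the orthogonal projection onto the span of $\{x_i\colon i\in I_k\}$.
Then $\sum_i|\Pi_kx_i|^2\leq|I_k|$ and $\sum_j|\Pi_ky_j|^2\leq B|I_k|$. Define
\[
e_j(k,l)=\sum_{i\notin I_l}|p_{ji}||\Pi_kx_i|^2,\qquad
E_j(k)=\sum_{l\geq k}2^{l-k}e_j(k,l).
\]
The average of $e_j(k,l)$ over $j\in J$ is at most $4^{-l}|I_k|/m$. By
(\ref{sizes}), the average of $\sum_kE_j(k)$ is at most $4$, and that of
$|\Pi_Ly_j|^2$ is at most $2\cdot4^LBm/|J|<L^{-3}/2$. So we may fix $j\in J$ with
\[
\sum_kE_j(k)\leq8,\qquad|\Pi_Ly_j|\leq L^{-3/2}.
\]
For this $j$ put
\[
r_k=\sum_{i\notin I_k}p_{ji}x_i,\qquad
w_l=\sum_{i\in I_{l+1}\setminus I_l}|p_{ji}|,\qquad
W(k)=\sum_{l\geq k}2^{k-l}w_l.
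\]
Then $\sum_kW(k)\leq2$. Every $i$ with $p_{ji}\neq0$ belongs to some $I_l$. Hence,
using the Cauchy--Schwarz inequality twice, for $k\leq k'$,
\[
|\Pi_kr_{k'}|\leq\sum_{l\geq k'}\sqrt{w_le_j(k,l)}
\leq2^{(k-k')/2}\sqrt{W(k')E_j(k)}.
\]
The set ${\cal G}=\{1\leq k\leq L\colon E_j(k)+W(k)\leq20/L\}$ has at least $L/2$
elements. For $k\leq k'$ in ${\cal G}$,
\[
|\langle\Pi_kr_k,\Pi_{k'}r_{k'}\rangle|=|\langle\Pi_kr_k,\Pi_kr_{k'}\rangle|
\leq200\cdot2^{(k-k')/2}L^{-2}\sqrt{W(k')E_j(k)}\cdot\frac L{20},
\]
since $\sqrt{W(k)E_j(k)}\leq10/L$. We now use the bounds $E_j,W\leq 20/L$ in the
following symmetric way. Put $a_k=\sqrt{E_j(k)}\,|\Pi_kr_k|$ and
$a'_k=\sqrt{W(k)}$ for $k\in{\cal G}$. The sums $\sum_kE_j(k)\leq8$ and
$\sum_kW(k)\leq2$ give $\|a\|_2\leq10\sqrt8/L$ and $\|a'\|_2\leq\sqrt2$. Therefore
\[
\Big|\sum_{k\in{\cal G}}\Pi_kr_k\Big|^2
\leq2\sum_{k\leq k'}2^{(k-k')/2}a_ka'_{k'}
\leq7\|a\|_2\|a'\|_2\leq280/L.
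\]
So the average of $\Pi_kr_k$ over $k\in{\cal G}$ has length at most
$2\sqrt{280}\,L^{-3/2}\leq35L^{-3/2}$. Finally
$\sum_{i\in I_k}p_{ji}x_i=\Pi_ky_j-\Pi_kr_k$, so the average of the indicators
$1_{I_k}$, $k\in{\cal G}$, belongs to ${\cal C}_j$. It equals $1$ on $I$, which
contradicts $j\in J$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{layers}]
Linearly independent $x_i$ form an orthonormal basis, so $\sum_jp_{ji}^2\leq1$.
Take $p_{ji}^k=p_{ji}1_{\{4^{-k-1}<|p_{ji}|\leq4^{-k}\}}$. The column sums are at
most $4^{k+1}$, and $|y_j^k|^2\leq4^{-k}$.

In general, start with $z_j^0=y_j$ and $B_0=1$. Given $z_j^k$, with
$\sum_jz_j^k\otimes z_j^k\leq B_k\mathrm{Id}$, apply Lemma \ref{split} to its current
coefficients with $L=L_k=\lceil2^{(k+1)/2}\rceil$. Let $z_j^{k+1}$ be the part with
the factors $\chi_{ji}$, and $y_j^k$ the part with the factors $1-\chi_{ji}$. With
universal constants, $|z_j^k|\leq C2^{-3k/4}$, and the column sums of $p^k$ are at
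most $B_ke^{CL_k}$. The row sums are at most $1$, so the Cauchy--Schwarz inequality
gives $\sum_jy_j^k\otimes y_j^k\leq B_ke^{CL_k}\mathrm{Id}$. We may thus take
$B_{k+1}=4B_ke^{CL_k}$, and then $B_k\leq\exp(C2^{k/2})$. The total absolute value of
the coefficients of each $y_j$ is only divided among the layers, and
$|y_j^k|^2\leq C2^{-3k/2}=C4^{-k}\ell_k$.
\end{proof}

\medskip

{\bf Gaussian smoothing.}
Let $G=\sum_ig_ix_i$, where the $g_i$ are i.i.d.\ ${\cal N}(0,1)$. This is a standard
Gaussian vector in our Euclidean space. For a convex Lipschitz function $f$ put
$\tilde f(x)=\Ex f(x+G)$. Fix $x$ and define
\[
D(v)=\frac{\tilde f(x+v)+\tilde f(x-v)}2-\tilde f(x),\qquad
Q(v)=\langle\nabla^2\tilde f(x)v,v\rangle.
\]
The function $D$ is even and convex with $D(0)=0$, and
$\sum_iQ(x_i)=\Delta\tilde f(x)$. The next lemma bounds the effect of one jump by a
Gaussian term and the effects of much longer jumps. It exploits the log-convexity
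of Gaussian convolutions up to a quadratic factor, a standard property which is
used for instance in \cite{EL}.

\begin{lem}
\label{smooth}
Let $v=\sum_k\theta_kv_k$, where $\theta_k\geq0$ and
$\theta=\sum_k\theta_k\leq1/2$. Let $\lambda_k\geq0$, and suppose that
$\Gamma=\sum_k\theta_k(|v_k|^2+\lambda_k)$ is finite. Then
\[
D(v)\leq2e^{2\Gamma}Q(v)+2\sum_k\theta_ke^{-\lambda_k}D(2v_k).
\]
\end{lem}

\begin{proof}
The function $\psi=\partial_v^2D$ is the convolution of a nonnegative symmetric
measure with the Gaussian density. Hence $\Psi(w)=e^{|w|^2/2}\psi(w)$ is an even
Laplace transform, and so it is log-convex. Also $\Psi(0)=Q(v)$. By Taylor's
formula and H\"older's inequality,
\begin{equation}
\label{holder}
D(v)=\int_0^1(1-s)\psi(sv)\,ds\leq\frac12\Psi(v)
\leq\frac12Q(v)^{1-\theta}\prod_k\Psi(v_k)^{\theta_k}.
\end{equation}
For $|s|\leq1/2$, log-convexity gives
$\psi(w+sv)+\psi(w-sv)\geq2e^{-|v|^2/8}\psi(w)$. Integrating against $(1/2-s)\,ds$
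over $[0,1/2]$ and using the convexity of $D$, we get
\[
\frac14e^{-|v|^2/8}\psi(w)\leq D(w+v/2)+D(w-v/2)-2D(w)\leq D(2w)+D(v).
\]
Insert this in (\ref{holder}) with $w=v_k$. As $|v|^2\leq\sum\theta_k|v_k|^2$ and
$4^\theta\leq2$,
\[
D(v)\leq e^\Gamma Q(v)^{1-\theta}
\prod_k\Big(e^{-\lambda_k}\big(D(2v_k)+D(v)\big)\Big)^{\theta_k}.
\]
By the weighted AM--GM inequality, the right-hand side is at most
$e^{2\Gamma}Q(v)+\sum_k\theta_ke^{-\lambda_k}D(2v_k)+D(v)/2$.
\end{proof}

\begin{prop}
\label{convex}
Assume (\ref{H}). Suppose that there is a layering with profile $\ell_k=k+1$ or
$\ell_k=2^{k/2}$, and that $\kappa(2^k)\geq c\ell_k$ for all $k\geq0$. Then
$\Ex f(Y)\leq\Ex f(CX)$ for every convex $f$.
\end{prop}

\begin{proof}
By monotone approximation we may assume that $f$ is Lipschitz. Put $N_k=N(2^k)$.
For $k\geq h\geq0$ we have
\[
N_{h+1}-N_h\geq c\ell_h,\qquad N_h\geq c\ell_h,\qquad N_k\leq2^{k-h}N_h,\qquad
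\ell_k\leq C2^{(k-h)/2}\ell_h.
\]
Let $R_k=\sum_iD(2^{k+1}x_i)$. We first show that there are $\ve>0$, an integer
$q\geq1$ and $C_1$, all depending only on $\xi$, such that at every point $x$,
\begin{equation}
\label{generator}
\sum_{h\geq0}e^{-N_{h+q}}\sum_jD(\ve2^hy_j)\leq
C_1\Big(\Delta\tilde f(x)+\sum_{k\geq0}e^{-N_k}R_k\Big).
\end{equation}
Fix $h$ and write $y_j=y_j'+y_j''$, where $y_j'=\sum_{k\leq h}y_j^k$. For
$\ve\leq1$, convexity and the bounds on the column sums give
\begin{equation}
\label{low}
\sum_jD(\ve2^{h+1}y_j')\leq e^{C\ell_h}R_h,\qquad
\sum_jQ(y_j')\leq e^{C\ell_h}\Delta\tilde f(x).
\end{equation}
By (\ref{H}), $\sum_jQ(y_j)\leq\Delta\tilde f(x)$, so the second bound in (\ref{low})
holds for $y_j''$ as well.

We apply Lemma \ref{smooth} to $v=\ve2^{h+1}y_j''$. For $k>h$ set
\[
w_k=\sum_i|p_{ji}^k|+2^{(h-k)/4},\qquad v_k=\frac{2^ky_j^k}{w_k},\qquad
\theta_k=2\ve2^{h-k}w_k,\qquad\lambda_k=N_k+C_0\ell_k.
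\]
Then $\sum_kw_k\leq7$, so $\theta\leq7\ve$. Moreover
\[
\sum_k\theta_k\lambda_k\leq C\ve N_h,\qquad
\sum_k\theta_k|v_k|^2\leq C\ve\sum_{k>h}2^{3(h-k)/4}\ell_k\leq C\ve\ell_h.
\]
Fix $\ve$ so small that $\theta\leq1/2$ and $2\Gamma\leq N_h/2$ for all $h$ and $j$.
By convexity,
\[
\theta_kD(2v_k)\leq\sum_i|p_{ji}^k|D(2^{k+1}x_i).
\]
After summation over $j$, the factor $e^{-C_0\ell_k}$ in $e^{-\lambda_k}$ cancels the
column sums. Combining this with (\ref{low}) and $4^h\leq e^{C\ell_h}$, we obtain
\[
\sum_jD(\ve2^hy_j)\leq e^{C_2\ell_h}\big(R_h+e^{N_h/2}\Delta\tilde f(x)\big)
+\sum_{k>h}e^{-N_k}R_k.
\]
Choose $q$ such that $N_{h+q}\geq N_h+C_2\ell_h$ for all $h$. Multiplying by
$e^{-N_{h+q}}$ and summing gives (\ref{generator}), because
$\sum_he^{-N_h/2}<\infty$.

Next we use the usual interpolation between infinitely divisible laws
(cf.\ \cite{HPS}). Let $U$ be the symmetric compound Poisson process with jumps
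$\pm\ve2^h$ at rate $e^{-N_{h+q}}$, $h\geq0$. Let $V$ be the symmetric L\'evy process
with jumps $\pm2^{k+1}$ at rate $C_1e^{-N_k}$, $k\geq0$, and with a Brownian part of
variance $2C_1$. For independent copies $U_j,V_i$ consider
\[
\Phi(s)=\Ex\tilde f\Big(\sum_jU_j(1-s)y_j+\sum_iV_i(s)x_i\Big),\qquad0\leq s\leq1.
\]
The derivatives of $\tilde f$ are bounded, and the jump measures are finite with
finite first moments. So $\Phi'(s)$ is the expectation of the right-hand side of
(\ref{generator}) minus its left-hand side, evaluated at the random point above.
Hence $\Phi(0)\leq\Phi(1)$. Since $f\leq\tilde f$,
\[
\Ex f\Big(\sum_jU_j(1)y_j\Big)\leq\Ex f\Big(\sum_i(g_i+V_i(1))x_i\Big).
\]

By (KW) it remains to compare scalar tails. Considering the event of exactly one
jump, we get $\Pr(|U(1)|\geq\ve2^h)\geq ce^{-N_{h+q}}$. Thus
$T(u)\leq C\Pr(C|U(1)|\geq u)$ for all $u>0$.

Now fix $h\geq0$. The probability that $V$ has a jump with $k>h$ before time $1$ is
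at most $Ce^{-N_h}$. Remove these jumps, and let $\lambda=2^{-h-2}N_h\leq N_0$. Since
$\lambda2^{k+1}\leq N_k/2$ for $k\leq h$, the Laplace transform at $\lambda$ of what
remains of $g+V(1)$ is at most $\exp(C\lambda^2+C_1\sum_ke^{-N_k/2})\leq C$.
Therefore $\Pr(|g+V(1)|\geq2^{h+2})\leq Ce^{-N_h}$, and so
$\Pr(|g+V(1)|\geq8u)\leq CT(u)$ for all $u>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general} and of i)$\Rightarrow$ii) in
Theorem \ref{independent}]
By Proposition \ref{weak} we may assume (\ref{contraction}). For finite sums,
Propositions \ref{layers} and \ref{convex} give $\Ex f(Y)\leq\Ex f(CX)$ in both
cases.

For infinite series in Theorem \ref{general}, first let $f$ be a finite maximum of
continuous affine functions. We may then take $F$ finite-dimensional and spanned by
the $x_i$. By Dini's theorem, (\ref{contraction}) remains true with an extra factor
$2$ when only the first $n$ vectors $x_i$ are kept, for large $n$. Apply the finite
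case to partial sums and use their convergence in $L^2$. A general continuous convex
$f$ is an increasing limit of such maxima on the separable closed span of the
coefficients.

To compare tails we need the inequality
\begin{equation}
\label{moments}
\Ex\|X\|^2\leq C(\Ex\|X\|)^2
\end{equation}
for series in an arbitrary Banach space. For a finite sum let $b=\Ex\|X\|$ and
$t_i=\|x_i\|$. Then $t_i\leq Cb$, and $\Sigma_t(8b)\leq1/2$ by (\ref{levy}). It
follows that $\Sigma_t(u)\leq(Cb/u)^\alpha$ for $u\geq Cb$, whence
$\Ex\max_i\|\xi_ix_i\|^2\leq Cb^2$. The Hoffmann-J{\o}rgensen inequality
(\cite{LT}, Section 6.2),
$\Ex\|X\|^2\leq Cb^2+C\Ex\max_i\|\xi_ix_i\|^2$, gives (\ref{moments}). By the
Paley--Zygmund inequality, the partial sums of an a.s.\ convergent series are then
bounded in $L^2$, so (\ref{moments}) passes to the limit.

We finish with the device used in \cite{dPMSS} and in Theorem 1 of \cite{La}. Let
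$\pi=\Pr(\|Y\|\geq u)>0$ and $m=\lceil1/\pi\rceil$, and take independent copies
$X_l,Y_l$, $l\leq m$. Replacing one copy at a time, we get
\[
u/2\leq\Ex\max_{l\leq m}\|Y_l\|\leq C\Ex\max_{l\leq m}\|X_l\|.
\]
Inequality (\ref{moments}) in $l_\infty^m(F)$ and the Paley--Zygmund inequality yield
$\Pr(C\max_l\|X_l\|\geq u)\geq c$. Hence $\Pr(C\|X\|\geq u)\geq c/m\geq c\pi/2$.
\end{proof}

\begin{rem}
The proofs use weak domination only through (\ref{contraction}). They therefore give
a contraction principle for canonical processes. Let $E$ be a subspace of $\er^n$,
and let $\varphi\colon E\to\er^m$ be a linear map which is a contraction for both the
$l_2$ and the $l_\infty$ norms. Under the assumptions on $\xi$ in Theorem
\ref{general},
\[
\Ex\sup_{t\in{\cal T}}S_{\varphi(t)}\leq C\Ex\sup_{t\in{\cal T}}S_t
\mbox{ for all bounded nonempty }{\cal T}\subset E.
\]
If $E=\er^n$, condition i) of Theorem \ref{independent} is enough.
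\end{rem}

\medskip

{\bf Examples.}
The implication ii)$\Rightarrow$iii) of Theorem \ref{independent} is obvious. Our
first example proves iii)$\Rightarrow$i).

\medskip

{\bf Example 1.}
Suppose that $\liminf\kappa(u)/\log u=0$, and fix $M\geq1$. Choose a large $u$ with
$M\kappa(u)\leq\log(u/2)$, and a power of two $k\in(u/2,u]$. Let $H$ be a $k\times k$
Hadamard matrix, and put $n=\lfloor e^{N(u)}/k\rfloor\geq1$. Divide $l_\infty^{nk}$ into
$n$ blocks of $k$ coordinates. In each block take for the $x_i$ the columns of $H$,
and for the $y_j$ the unit vectors, each repeated $k$ times. The $x_i$ are linearly
independent.

Lemma \ref{scalar} b) gives $\Ex\|X\|\leq Cu$. By (\ref{concave}), the number of terms
of $Y$ is $nk^2\geq\frac12ke^{N(u)}\geq\frac12e^{N(Mu)}$. So $\Ex\|Y\|\geq Mu/8$ by
(\ref{levy}).

To prove weak domination with a constant independent of $M$, we check
(\ref{criterion}) with $K=2$. It is enough to show, in each block, that
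$\|s\|_2=\|t\|_2$ and $\Sigma_s(2v)\leq\Sigma_t(v)$ for $v\geq\|t\|_\infty$. Here $s$
consists of $k$ copies of $Ht/k$. Hence $\|s\|_2=\|t\|_2$ and
$\|s\|_\infty\leq a:=\|t\|_1/k$. The function $\rho(x)=x^{-2}T(2v/x)$ is nondecreasing
on $(0,2v]$, so $\Sigma_s(2v)\leq\|t\|_2^2\rho(a)$. The coordinates with $2|t_i|<a$
contribute at most $ka^2/4\leq\|t\|_2^2/4$ to $\|t\|_2^2$. Therefore
\[
\Sigma_t(v)=\sum_i4t_i^2\rho(2|t_i|)\geq3\|t\|_2^2\rho(a)\geq\Sigma_s(2v).
\]
Thus $Y\prec^C_\omega X$, while $\Ex\|Y\|\geq cM\Ex\|X\|$.

\medskip

The second example proves the first assertion of Theorem \ref{negative}. It uses the
classical decoding of a polynomial along a random line (see \cite{Ye}).

\medskip

{\bf Example 2.}
Let $\phi(u)=\exp(\frac12\sqrt{\log u})$ and $\liminf\kappa/\phi=0$. In view of
Example 1 we may assume condition i) of Theorem \ref{independent}. There are
arbitrarily large $u$ such that $\kappa(u)\leq\phi(u)$ and
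$\kappa(u)/\phi(u)\leq2\kappa(v)/\phi(v)$ for all $v\in[1,u]$. For such $u$,
\[
N(u)\geq\frac{\kappa(u)}{2\phi(u)}\int_1^u\phi(v)\frac{dv}v
\geq c\kappa(u)\sqrt{\log u}.
\]
Fix an integer $M\geq1$, and let $u\to\infty$ through these values. Choose $L=2^m$ with
$4M\kappa(u)\leq L<8M\kappa(u)$, and a prime $p\in(4MLm,8MLm]$. Then $m\to\infty$,
$L=o(N(u))$ and $m\log p=o(L)$. Moreover
\[
\log(Lp^{2m+1})=\Big(\frac2{\log2}+o(1)\Big)\log^2L
\leq\Big(\frac1{2\log2}+o(1)\Big)\log u,
\]
so for large $u$,
\begin{equation}
\label{degree}
Lp^{2m+1}+M^2\leq u.
\end{equation}

Enumerate $\{0,1\}^m\subset{\mathbb F}_p^m$ as $w_1,\ldots,w_L$. Let $\Omega$ be the set
of the $2^L$ multilinear polynomials over ${\mathbb F}_p$ in $m$ variables which take
the values $0$ and $1$ at these points. For $f\neq g$ in $\Omega$ let $k(f,g)$ be the
first $k$ with $f(w_k)\neq g(w_k)$, and put $k(f,f)=\infty$. For $w,z\in{\mathbb F}_p^m$,
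$\beta\in{\mathbb F}_p$, $f\in\Omega$ and $k\leq L$ define vectors in $l_\infty(\Omega)$ by
\begin{align*}
a_{w,\beta}(g)&=1_{\{g(w)=\beta\}},\\
b_{f,k,z}(g)&=1_{\{k(f,g)=k\}}\,
\frac{|\{\lambda\in{\mathbb F}_p\setminus\{0\}\colon
g(w_k+\lambda z)=f(w_k+\lambda z)\}|}{p-1}.
\end{align*}
They have three properties.

1. If $k(f,g)=k$, then $\lambda\mapsto(f-g)(w_k+\lambda z)$ is a nonzero polynomial of
degree at most $m$. Hence $\|b_{f,k,z}\|\leq m/(p-1)\leq1/(4ML)$.

2. The vector $b_{f,k,z}$ is determined by $k$, $z$, the values $f(w_l)$ for $l<k$, and
the polynomial $\lambda\mapsto f(w_k+\lambda z)$. If it is nonzero at $g$, those values
equal $g(w_l)$. So at most $Lp^{2m+1}$ distinct vectors $b$ are nonzero at any given $g$.

3. For $\lambda\neq0$ and uniform $z$, the point $w_k+\lambda z$ is uniform. Therefore
the unit vectors satisfy
\[
e_f=p^{-m}\sum_wa_{w,f(w)}-\sum_{k=1}^Lp^{-m}\sum_zb_{f,k,z}.
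\]

Take $n=\lfloor e^{N(u)}/p^{m+1}\rfloor\geq1$ blocks isometric to $l_\infty(\Omega)$, which
form $l_\infty^d$ with $d=n2^L$. The $y_j$ are the $d$ unit vectors. In each block the
$x_i$ are:
\begin{itemize}
\item the vectors $2a_{w,\beta}$;
\item the distinct nonzero vectors $2Lb_{f,k,z}$;
\item the vectors $e_f/M$, each repeated $M^2$ times.
\end{itemize}
The last family gives the $l_2$ inequality in (\ref{contraction}), and property 3 gives
the $l_\infty$ inequality. By Proposition \ref{weak}, $Y\prec_\omega^CX$ with $C$
independent of $M$.

Define $u_1$ by $e^{N(u_1)}=d$. For large $u$,
\[
N(u)+L/4\leq\log d\leq2N(u).
\]
Thus $u_1\geq Mu$ by (\ref{concave}), and $\Ex\|Y\|\geq u_1/4$ by (\ref{levy}).

By Lemma \ref{scalar} b) and (\ref{degree}), the first family contributes at most
$Cu\leq Cu_1/M$ to $\Ex\|X\|$. The remaining vectors have norm at most $1/M$, and at most
$u$ of them are nonzero at each coordinate. By (\ref{lognormal}), their number is at most
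$du\leq u_1e^{N(u_1)}\leq e^{N(Ku_1)}$. Lemma \ref{scalar} b), applied at the level $Ku_1$,
bounds their contribution by $Cu_1/M$. Hence $\Ex\|Y\|\geq cM\Ex\|X\|$.

\medskip

It remains to remove the constant $A$ when the density is bounded.

\begin{proof}[End of the proof of Theorem \ref{negative}]
We return to the original variable $\xi$. By (KW), the examples remain valid for it with
some fixed $A$. Let $m=\lceil8A\rceil$ and $B\geq2A$. Using independent copies, put
\[
Y'=Y_1+Y_2,\qquad X'=B(X_1+\cdots+X_m).
\]
These are again sums of the form (\ref{series}), with $\Ex\|Y'\|\geq\Ex\|Y\|$ and
$\Ex\|X'\|\leq Bm\Ex\|X\|$. We show that $Y'\prec_\omega^1X'$ if $B$ is a large constant.

Fix $x^*$ with $\sigma^2=\Ex x^*(X)^2>0$; if $\sigma=0$, there is nothing to prove. Let
$\pi=\Pr(2A|x^*(X)|\geq u)$. If $\pi\leq1/m$, then by L\'evy's inequality,
\[
\Pr(|x^*(Y')|\geq u)\leq2A\pi\leq m\pi/4\leq\Pr(|x^*(X')|\geq u).
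\]
Otherwise $u\leq C\sigma$ by Chebyshev's inequality. As $\Ex x^*(Y)^2\leq A^3\sigma^2$, half
of the mass of $x^*(Y)$ is then covered by $C\sigma/u$ disjoint half-open intervals of length
$u$. By symmetry and the Cauchy--Schwarz inequality,
\[
\Pr(|x^*(Y')|<u)=\Pr(|x^*(Y_1)-x^*(Y_2)|<u)\geq cu/\sigma.
\]
On the other hand, if the density of $\xi$ is bounded by $b$, then that of $S_t$ is bounded
by $\sqrt2\,b/\|t\|_2$ (\cite{RV}, Theorem 1.2). So $\Pr(|x^*(X')|<u)\leq Cu/(B\sigma)$.
Neither $c$ nor $C$ depends on $B$, and the claim follows.
\end{proof}

\end{document}
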